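# A Short Proof of the Reward and Return-on-Spend Guarantees for Auto-Bidding with Uncertain Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Han et al. (WWW 2026) study an auto-bidder that replaces unknown impression values by conformal upper bounds and paces its bids with two dual variables. Their main theorem concerns $T$ independent truthful auctions that need not be identically distributed. It states that the bidder earns a $1/(1+\xi)$ fraction of the offline optimum up to $O(\sqrt T)$, where $\xi$ measures relative prediction error. The bidder also respects its budget and, up to the factor $1+\xi$, violates its Return-on-Spend (RoS) constraint by only $O(\sqrt T\log T)$. We give a short, self-contained proof of this theorem for the same algorithm, with explicit constants. The proof needs no surrogate offline problem, stopping time, minimax theorem, averaging of dual variables, or Bregman divergence.

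**Keywords:** auto-bidding, return-on-spend constraints, conformal prediction.

## 1 Introduction

Online advertisers usually delegate bidding to an automated agent. The agent must collect as much value as it can while staying within a budget and earning a prescribed return on what it spends. The value of an impression is typically unknown when the bid is due, so the agent has to act on a prediction.

Han et al. [7] feed conformal upper bounds on the values to the pacing algorithm of Feng, Padmanabhan and Wang [6]. Their analysis first passes to an offline problem with surrogate values. It then runs a primal–dual argument up to the random time at which the budget is exhausted. Finally, it imports three estimates on the dual updates from [6]. This raises a question:

*Can the guarantee be read off directly, by comparing each bid with the true auction in which it is placed?*

We show that it can. The simplification has three sources.

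(i) **One inequality controls the RoS multiplier.** A single use of $e^u\ge1+u$ bounds the size of this multiplier, its contribution to the regret, and the RoS violation.

(ii) **Rounds without budget need no separate analysis.** If the budget is gone well before the horizon, the budget multiplier is so large that the realized Lagrangian exceeds the value of any impression. Every sum can therefore run over all $T$ rounds.

(iii) **The upper bounds are used one round at a time.** Whenever the prediction covers the true value, the Lagrangian maximized by the algorithm dominates the true one. No surrogate optimum is needed, and miscoverage enters only through the expected number of uncovered rounds.

### 1.1 Related Work

**Pacing with dual variables.** The closest proofs are those of Han et al. [7] and Feng et al. [6], which both follow Balseiro, Lu and Mirrokni [3]. We know of no other proof of the theorem of [7]. From [3] we keep weak duality, the mean-deviation measure of non-stationarity, and the threshold $T/B$ for the budget multiplier, which serves there as a mirror-descent comparator. From [6] we keep the observation that truthfulness forces $\lambda_tg_t\ge-1$, in the notation of Section 3.2. A bound on the increments of $\lambda_t$ also appears inside their case analysis. Other ways of coupling the two constraints are studied in [2].

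**Potential functions for long-term constraints.** Viewing the budget multiplier as a queue with a quadratic potential is standard [10]. Sinha and Vaze [11] and Yu, Lee and Lee [13] use exponential potentials for different algorithms in constrained online convex optimization. Our inequality in (i) evaluates the current gradient at the next iterate, as in the be-the-leader argument [9].

**Bidding with unknown values.** Optimistic estimates are a standard tool under resource constraints [1]. Vijayan et al. [12] and Hu et al. [8] learn values from auction feedback under RoS constraints. Here, as in [7], the estimates come from the weighted conformal method of Barber et al. [4]. Appendix A.1 reproduces the special case of their argument that we need, and we claim no novelty for it.

## 2 Problem Setting

### 2.1 The Bidding Problem

A bidder with budget $B=\rho T>0$ takes part in $T$ auctions. Request $t$ is $\gamma_t=(z_t,v_t,x_t,p_t)$. It consists of a feature $z_t$, a value $v_t\in(0,1]$, and allocation and payment rules $x_t,p_t:\mathbb R_{\ge0}\to[0,1]$. Each auction is *truthful*: $p_t(0)=0$, and for every $u\ge0$ the bid $b=u$ maximizes $u\,x_t(b)-p_t(b)$.

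The bidder sees $z_t$, bids $b_t$, and then observes $x_t(b_t)$ and $p_t(b_t)$. Its reward is $\mathrm{Reward}=\sum_t v_tx_t(b_t)$. With the RoS target normalized to $1$, the benchmark is

$$
\mathrm{OPT}=\sup\Big\{\sum_t v_tx_t(a_t)\ :\ a\in\mathbb R_{\ge0}^T,\ \ \sum_t p_t(a_t)\le B,\ \ \sum_t p_t(a_t)\le\sum_t v_tx_t(a_t)\Big\}.
$$

### 2.2 Historical Data and Uncertainty

The bidder holds a set $\mathcal D$ of past feature–value pairs $(z_j^*,v_j^*)$. The stochastic model is that of [7].

**Assumption 1 (Independence).** The historical pairs and the requests $\gamma_1,\dots,\gamma_T$ are mutually independent.

**Assumption 2 (Finitely Many Types).** The feature–value pairs have finitely many distinct laws, each of which is represented in $\mathcal D$.

Independence refers to whole requests, as it does in Section 3.3 and Appendix A.6 of [7]. Let $\mathcal P_t$ be the law of $\gamma_t$, and set

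$$
\bar{\mathcal P}=\frac1T\sum_t\mathcal P_t,\qquad \mathrm{MD}=\sum_t\|\mathcal P_t-\bar{\mathcal P}\|_{\mathrm{TV}},
$$

where $\|P-Q\|_{\mathrm{TV}}=\sup_A|P(A)-Q(A)|$.

## 3 Main Results

### 3.1 Upper Bounds on the Bidder's Values

Fix $\alpha\in(0,1)$ and put $\beta=\alpha/T$. Split $\mathcal D$ at random into a training set and a calibration set, and fit a predictor $\hat h$ with values in $[0,1]$ on the training set. From now on, $\mathcal D$ also records the split and the fitted predictor. Calibration point $j\ge1$ has score $S_j=v_j^*-\hat h(z_j^*)$.

For round $t$, let $J_t$ index the calibration points with the same law as $(z_t,v_t)$. Choose nonnegative weights $(\omega_j^t)_{j\in J_t\cup\{0\}}$ that do not depend on the observed data. As in [4], they sum to $1$ and satisfy $\omega_0^t\ge\omega_j^t$. Define

$$
d_t=\inf\Big\{s:\sum_{j\in J_t}\omega_j^t\,\mathbf 1\{S_j\le s\}\ge1-\beta\Big\},\qquad \inf\emptyset=+\infty .
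$$

The adjusted value $\hat v_t$ is $\hat h(z_t)+d_t$ truncated to $[0,c]$, for any fixed $c\in[1,2]$. This covers both descriptions of $\hat v_t$ in [7]: $c=1$ gives the upper end of the conformal set in $[0,1]$, and $c=2$ leaves every finite nonnegative value of $\hat h(z_t)+d_t$ unchanged. Let

$$
M=\#\{t:v_t>\hat v_t\}
$$

be the number of uncovered rounds.

**Proposition 1.** *Under Assumptions 1 and 2, $\mathbb E[M]\le\alpha$.*

Appendix A.1 contains the proof. This is the only coverage property we use.

### 3.2 Comparison with the Offline Optimum

The algorithm is that of [7], with the same step sizes.

> **Algorithm 1.** Set $\lambda_1=1$, $\mu_1=0$, $B_1=B$, $\phi=1/\sqrt T$ and $\eta=1/((1+\rho^2)\sqrt T)$. For $t=1,\dots,T$:
>
> 1. Bid $b_t=\dfrac{1+\lambda_t}{\lambda_t+\mu_t}\,\hat v_t$ if $B_t\ge1$, and $b_t=0$ otherwise.
> 2. Let $f_t=\hat v_tx_t(b_t)$, $q_t=p_t(b_t)$ and $g_t=f_t-q_t$.
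> 3. Set $\lambda_{t+1}=\lambda_te^{-\phi g_t}$, $\ \mu_{t+1}=\max\{0,\mu_t+\eta(q_t-\rho)\}$ and $B_{t+1}=B_t-q_t$.

Write $F=\sum_tf_t$. For a request $\gamma=(z,v,x,p)$ and a point $y=(\lambda,\mu)$ of the box $Y=[0,4\sqrt T]\times[0,1/\rho]$, define the dual function with the *true* value:

$$
L(y,\gamma)=\rho\mu+\sup_{b\ge0}\big\{(1+\lambda)\,v\,x(b)-(\lambda+\mu)\,p(b)\big\}.
$$

Then $0\le L\le2+4\sqrt T\le6\sqrt T$ on $Y$, and $L((0,0),\gamma)\le1$. For the analysis only, define

$$
y_t=\begin{cases}(\lambda_t,\mu_t)&\text{if }B_t\ge1\text{ and }\rho\mu_t\le1,\\ (0,0)&\text{otherwise.}\end{cases}
$$

The point $y_t$ is determined before request $t$ arrives.

**Proposition 2.** *For every sequence of requests and all $\hat v_1,\dots,\hat v_T\in[0,2]$, Algorithm 1 satisfies*

$$
\sum_tq_t\le B,\qquad \sum_tq_t-F\le\sqrt T\log(4\sqrt T).\tag{1}
$$

*Moreover, every $y_t$ lies in $Y$, and for every $y\in Y$,*

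$$
\mathrm{OPT}-F\le\sum_t\big[L(y,\gamma_t)-L(y_t,\gamma_t)\big]+(29+2\rho^{-2}+6M)\sqrt T.\tag{2}
$$

Appendix A.2 contains the proof, which is deterministic. To apply (2), we choose $y$ to minimize the mean of $L$ under $\bar{\mathcal P}$. Each summand then has nonpositive mean, up to a total variation error.

### 3.3 Reward and RoS Guarantees

As in [7], let $\xi=\max_t|\hat v_t-v_t|\big/\min_tv_t$. Put

$$
\Delta=\frac{\mathrm{OPT}}{1+\xi}-\mathrm{Reward},\qquad C=41+2\rho^{-2}+12\,\mathrm{MD}.
$$

**Theorem 3 (Main theorem of [7], with explicit constants).** *Under Assumptions 1 and 2, with probability at least $1-\alpha$ over $\mathcal D$, Algorithm 1 satisfies*

$$
\mathbb E[\Delta\mid\mathcal D]\le C\sqrt T.\tag{3}
$$

*In addition,*

$$
\mathbb E[\Delta]\le C\sqrt T,\qquad \mathbb E\big[\Delta\,\mathbf 1\{M=0\}\big]\le C\sqrt T,\qquad \mathbb P(M=0)\ge1-\alpha.\tag{4}
$$

*For every sequence of requests,*

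$$
\sum_tp_t(b_t)\le B,\qquad \sum_tp_t(b_t)-(1+\xi)\sum_tv_tx_t(b_t)\le\sqrt T\log(4\sqrt T).\tag{5}
$$

*In particular, if $T/B=O(1)$ and $\mathrm{MD}=O(1)$, the reward bounds are $O(\sqrt T)$. The RoS bound is always $O(\sqrt T\log T)$.*

Appendix A.3 contains the proof. Two comments relate this statement to the wording in [7].

**The probability statement.** In [7], a bound on an expectation is asserted with probability $1-\alpha$. The probability may refer to the historical data or to the event that all values are covered. Statements (3) and (4) establish both readings, as well as the unconditional bound. In each of them, $\xi$ stays inside the expectation and may be correlated with the reward.

**The budget scale.** The hypothesis is printed in [7] as $B/T=O(1)$. The accompanying text takes $B/T$ to be a positive constant, and the proof invokes $T/B=O(1)$. We use the latter condition and need no upper bound on $B/T$. A lower bound on the budget is unavoidable. Take $B=1/2$, $v_t=1$, and second-price auctions with competing bid $1/(2T)$. The algorithm wins nothing, while $\mathrm{OPT}=T$ and $\xi\le1$, so $\Delta\ge T/2$.

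The following table compares the two arguments.

| Task | Proof in [7], with its imports from [6] | Proof here |
|---|---|---|
| RoS term of the regret | Bregman divergence, local strong convexity, case analysis | Inequality (8) |
| RoS violation | Separate last-crossing argument | Inequality (8) again |
| Budget exhaustion | Stopping time, optional stopping, comparator regret bound | Inequalities (7) and (11) |
| Offline benchmark | Two auxiliary programs, minimax, averaged multipliers | Weak duality for the original program |

## 4 Conclusion

The guarantee of Han et al. follows from one pathwise comparison and one conditional expectation per round. The proof applies unchanged to any adjusted values in $[0,2]$ that depend only on $t$, $z_t$ and the historical data and satisfy $\mathbb E[M]\le\alpha$. Like the original analysis, it pays $O(\sqrt T)$ for each unit of mean deviation. We have not determined the best dependence on that quantity.

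## References

[1] S. Agrawal and N. R. Devanur. Bandits with concave rewards and convex knapsacks. *ACM EC*, 2014.

[2] S. R. Balseiro, K. Bhawalkar, Z. Feng, H. Lu, V. Mirrokni, B. Sivan, and D. Wang. A field guide for pacing budget and ROS constraints. *ICML*, 2024. arXiv:2302.08530.

[3] S. R. Balseiro, H. Lu, and V. Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. *Operations Research* 71(1):101–119, 2023.

[4] R. F. Barber, E. J. Candès, A. Ramdas, and R. J. Tibshirani. Conformal prediction beyond exchangeability. *Annals of Statistics* 51(2):816–845, 2023.

[5] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[6] Z. Feng, S. Padmanabhan, and D. Wang. Online bidding algorithms for return-on-spend constrained advertisers. *WWW*, 2023. arXiv:2208.13713.

[7] J. Han, C. Gan, C. Zhang, J. He, Z. Lin, C. Law, and X. Dai. Auto-bidding under return-on-spend constraints with uncertainty quantification. *WWW*, 2026. arXiv:2509.16324.

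[8] Z. Hu, Y. Wen, Y. Yao, J. Zhang, and Z. Zhou. Learning to bid with unknown private values in budget-constrained first-price auctions. arXiv:2605.09448, 2026.

[9] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences* 71(3):291–307, 2005.

[10] M. J. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[11] A. Sinha and R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. *NeurIPS*, 2024.

[12] S. Vijayan, Z. Feng, S. Padmanabhan, K. Shanmugam, A. Suggala, and D. Wang. Online bidding under RoS constraints without knowing the value. *WWW*, 2025. arXiv:2503.03195.

[13] K. Yu, J. Lee, and D. Lee. Constrained online convex optimization without Slater's condition. arXiv:2606.31480, 2026.

## A Proofs of Main Results

### A.1 Proof of Proposition 1

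This is the swapping argument of [4]. Fix $t$, drop it from the weights, and condition on the split and on $\hat h$. With $S_0=v_t-\hat h(z_t)$, the scores indexed by $J_t\cup\{0\}$ are i.i.d. Call an index $i$ in this set *high* if

$$
\sum_{j\in J_t\cup\{0\}}\omega_j\mathbf 1\{S_j\ge S_i\}\le\beta .
$$

The high indices have total weight at most $\beta$, because all of them are counted in the sum for a high index of smallest score. If $v_t>\hat v_t$, then $S_0>d_t$, so $0$ is high.

Suppose that $0$ is high, and exchange $S_0$ with $S_i$. The new sum for $i$ is the old sum for $0$ with $\omega_0+\omega_i\mathbf 1\{S_i\ge S_0\}$ replaced by $\omega_i+\omega_0\mathbf 1\{S_i\ge S_0\}$. This is no larger, since $\omega_i\le\omega_0$, so $i$ is now high. The exchange preserves the joint law. Hence

$$
\mathbb P(v_t>\hat v_t)\le\mathbb P(0\text{ is high})\le\sum_i\omega_i\,\mathbb P(i\text{ is high})\le\beta .
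$$

Summing over $t$ gives $\mathbb E[M]\le\alpha$. ∎

### A.2 Proof of Proposition 2

The budget is respected because $q_t\le1$ always and $q_t=0$ when $B_t<1$. For the remaining claims, consider the realized Lagrangian

$$
Z_t=f_t+\lambda_tg_t+\mu_t(\rho-q_t)=\rho\mu_t+(1+\lambda_t)f_t-(\lambda_t+\mu_t)q_t .
$$

If $B_t\ge1$, truthfulness gives

$$
Z_t=\rho\mu_t+\max_{b\ge0}\big\{(1+\lambda_t)\hat v_tx_t(b)-(\lambda_t+\mu_t)p_t(b)\big\},\tag{6}
$$

and the choice $b=0$ shows that the maximum is nonnegative. If $B_t<1$, then $q_t=0$. Thus in every round

$$
Z_t\ge\rho\mu_t\ge0 .\tag{7}
$$

**Step 1. Upper Bound on the Realized Lagrangian.**

Rearranging (7) gives $(1+\lambda_t)g_t\ge(\mu_t-1)q_t\ge-1$, and so $1+\lambda_tg_t\ge0$. We also have $g_t\in[-1,2]$ and $\lambda_t=\lambda_{t+1}e^{\phi g_t}\ge\lambda_{t+1}(1+\phi g_t)$. Therefore

$$
0\le e^{-2\phi}(1+\lambda_tg_t)\le e^{-\phi g_t}(1+\lambda_tg_t)=e^{-\phi g_t}+\lambda_{t+1}g_t\le e^{\phi}+\frac{\lambda_t-\lambda_{t+1}}{\phi}.\tag{8}
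$$

The two ends of (8) give $\lambda_{t+1}\le\lambda_t+e\phi$. Hence $\lambda_t\le1+e\sqrt T\le4\sqrt T$ for all $t\le T+1$, and $y_t\in Y$. This also proves (1), since

$$
\sum_tq_t-F=-\sum_tg_t=\sqrt T\log\lambda_{T+1}.
$$

Next, sum (8) over $t$. As $0<\phi\le1$, convexity gives $e^{3\phi}-1\le(e^3-1)\phi$, so

$$
\sum_t\lambda_tg_t\le T(e^{3\phi}-1)+\frac{e^{2\phi}}{\phi}\le(e^3-1+e^2)\sqrt T\le26.5\sqrt T .
$$

The budget update satisfies $\mu_{t+1}^2\le\mu_t^2-2\eta\mu_t(\rho-q_t)+\eta^2(1+\rho^2)$. This telescopes to $\sum_t\mu_t(\rho-q_t)\le\eta T(1+\rho^2)/2=\sqrt T/2$. Adding the two estimates yields

$$
\sum_tZ_t\le F+27\sqrt T.\tag{9}
$$

**Step 2. Lower Bound on the Realized Lagrangian.**

We claim that in every round

$$
L(y_t,\gamma_t)\le Z_t+6\sqrt T\,\mathbf 1\{v_t>\hat v_t\}+\mathbf 1\{B_t<1,\ \rho\mu_t\le1\}.\tag{10}
$$

If $B_t\ge1$ and $\rho\mu_t\le1$, this follows from (6), because $v_t\le\hat v_t+\mathbf 1\{v_t>\hat v_t\}$ and $1+\lambda_t\le6\sqrt T$. Otherwise $y_t=(0,0)$ and the left side is at most $1$. The right side is then at least $1$ by (7), since either $\rho\mu_t>1$ or the last indicator equals $1$.

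That indicator vanishes except near the horizon. Indeed, $\mu_{s+1}\ge\mu_s+\eta(q_s-\rho)$ gives

$$
\mu_t\ge\eta\sum_{s<t}(q_s-\rho)=\eta\big(\rho(T-t+1)-B_t\big).\tag{11}
$$

So $B_t<1$ and $\rho\mu_t\le1$ together force

$$
T-t+1<\frac1\rho+\frac1{\eta\rho^2}\le2(1+\rho^{-2})\sqrt T .
$$

Summing (10) and using (9), we obtain

$$
\sum_tL(y_t,\gamma_t)\le F+(29+2\rho^{-2}+6M)\sqrt T.\tag{12}
$$

**Step 3. Weak Duality.**

For any bids $a$ that are feasible for the offline problem and any $y=(\lambda,\mu)\in Y$,

$$
\sum_tv_tx_t(a_t)\le\sum_t\Big[v_tx_t(a_t)+\lambda\big(v_tx_t(a_t)-p_t(a_t)\big)+\mu\big(\rho-p_t(a_t)\big)\Big]\le\sum_tL(y,\gamma_t).
$$

Thus $\mathrm{OPT}\le\sum_tL(y,\gamma_t)$. Together with (12), this proves (2). ∎

### A.3 Proof of Theorem 3

The definition of $\xi$ gives $\hat v_t\le(1+\xi)v_t$. Hence $F\le(1+\xi)\,\mathrm{Reward}$, and (5) follows from (1).

For the reward, put $\kappa_t=v_t/\max\{v_t,\hat v_t\}$ and $K=\min_t\kappa_t$. Then $1/(1+\xi)\le K\le1$ and $\mathrm{Reward}\ge KF$, so

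$$
\Delta\le K\,(\mathrm{OPT}-F).\tag{13}
$$

The function $L(\cdot,\gamma)$ is Lipschitz, uniformly in $\gamma$. Therefore $\bar L(y)=\mathbb E_{\gamma\sim\bar{\mathcal P}}L(y,\gamma)$ has a minimizer $y^*$ on the compact box $Y$. Let

$$
X_t=L(y^*,\gamma_t)-L(y_t,\gamma_t),\qquad\text{so that}\qquad|X_t|\le6\sqrt T .
$$

To separate $K$ from round $t$, we leave that round out, as in Efron–Stein arguments [5]. Let $K_t=\min_{s\ne t}\kappa_s$, with $K_1=1$ if $T=1$. We have $0\le K_t-K\le1$, and $K_t=K$ for all but at most one $t$. Hence

$$
K\sum_tX_t\le\sum_tK_tX_t+6\sqrt T.\tag{14}
$$

Given $\mathcal D$ and $(\gamma_s)_{s\ne t}$, both $K_t$ and $y_t$ are fixed, while $\gamma_t$ has law $\mathcal P_t$. Replacing this law by $\bar{\mathcal P}$ changes the mean of $X_t$ by at most $12\sqrt T\,\|\mathcal P_t-\bar{\mathcal P}\|_{\mathrm{TV}}$. Under $\bar{\mathcal P}$, that mean is $\bar L(y^*)-\bar L(y_t)\le0$. Since $K_t\in[0,1]$, it follows that

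$$
\mathbb E[K_tX_t\mid\mathcal D]\le12\sqrt T\,\|\mathcal P_t-\bar{\mathcal P}\|_{\mathrm{TV}}.\tag{15}
$$

Now take $y=y^*$ in (2), multiply by $K\in[0,1]$, and apply (13)–(15). The result is

$$
\mathbb E[\Delta\mid\mathcal D]\le\big(35+2\rho^{-2}+12\,\mathrm{MD}+6\,\mathbb E[M\mid\mathcal D]\big)\sqrt T.\tag{16}
$$

By Proposition 1 and Markov's inequality, $\mathbb E[M\mid\mathcal D]\le1$ with probability at least $1-\alpha$. This proves (3).

It remains to check (4). Averaging (16) over $\mathcal D$ gives the first bound. For the second, replace $\kappa_t$ by $\kappa_t\mathbf 1\{v_t\le\hat v_t\}$. Then (13) holds with $\Delta\mathbf 1\{M=0\}$ on the left. Inequalities (14) and (15) still hold, because they use only that $\kappa_t\in[0,1]$ is a function of $\mathcal D$ and $\gamma_t$. So (16) holds for $\Delta\mathbf 1\{M=0\}$, and we average again. Finally, $\mathbb P(M\ge1)\le\mathbb E[M]\le\alpha$. ∎
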